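\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the sharp threshold for the\\ Ising perceptron under Bernoulli disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\kappa\in\R$. Select each $x\in\{-1,1\}^N$ independently with probability $p$, and look for
a point $y\in\{-1,1\}^N$ with $x\cdot y\ge\kappa\sqrt N$ for all selected $x$. Xu proved that the
existence of such a point has a sharp threshold in $p$. We give a short proof, based on the
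Sauer--Shelah lemma, Hoeffding's inequality and one martingale variance computation. It recovers
Xu's quantitative statement in full. It also shows that, for fixed $\kappa$ and $\epsilon$, the
probability that no such point exists passes from $\epsilon$ to $1-\epsilon$ within a window of
relative width $O(N^{-1/4}(\log N)^{5/4})$.
\end{abstract}

\section{Introduction}
Let $\Sigma_N=\{-1,1\}^N$ and fix $\kappa\in\R$. To a vector $x\in\Sigma_N$ we attach the half cube
\begin{equation}
  H(x):=\{y\in\Sigma_N : x\cdot y\ge\kappa\sqrt N\}\,.
\end{equation}
Under $\P_p$, let $(\omega_x)_{x\in\Sigma_N}$ be independent Bernoulli variables of mean $p$. The
\emph{Ising perceptron under Bernoulli disorder} is the random set $\bigcap_{x:\omega_x=1}H(x)$,
understood as $\Sigma_N$ if all $\omega_x$ vanish. For $\theta\in(0,1)$ and large $N$, define
$p_N(\theta)$ by
\begin{equation}
  \P_{p_N(\theta)}\Big(\bigcap_{x:\omega_x=1}H(x)=\varnothing\Big)=\theta\,.
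\end{equation}
Xu \cite{Xu} proved that this model has a sharp threshold, in the quantitative form \eqref{eq:xu}
below. The purpose of this note is to give an elementary proof of that result. The proof yields a
polynomial rate at no extra cost.

\begin{thm}\label{thm:main}
For every $\kappa\in\R$ there exist $C$ and $N_0$, depending only on $\kappa$, such that the
following holds for $N\ge N_0$. If $N^{-1/2}(\log N)^3\le\epsilon<1$, then
\begin{equation}\label{eq:main}
  \frac{p_N(1-\epsilon)}{p_N(\epsilon)}\le 1+\frac{C(\log N)^{5/4}}{\epsilon^{1/2}N^{1/4}}\,.
\end{equation}
In particular, if $(\log\log N)^{-1/10}\le\epsilon<1$, then
\begin{equation}\label{eq:xu}
  \frac{p_N(1-\epsilon)}{p_N(\epsilon)}\le 1+(\log\log N)^{-1/10}\,.
\end{equation}
\end{thm}

\subsection{Ising perceptron}
Krauth and M\'ezard \cite{KM} predicted that the intersection becomes empty after about
$\alpha_c(\kappa)N$ half cubes, with $\alpha_c(0)\approx0.833$. For $\kappa=0$, Kim and Roche
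\cite{KR} and Talagrand \cite{Tal-cubes} showed that $N$ is the right order. Still for $\kappa=0$,
and with Gaussian disorder, Ding and Sun \cite{DS} proved the predicted lower bound with positive
probability, and Huang \cite{Huang} proved the upper bound. Both results assume numerical
conditions, of which Shmalo \cite{Shmalo} has presented a computer-assisted verification. A sharp
threshold theorem is what turns a positive-probability bound into a high-probability one.

Xu's proof starts from Hatami's structure theorem for boolean functions of small total influence
\cite{Hatami}. It extracts a boosting set, and uses the symmetries of the cube to imitate that set
by random vectors. The simplest earlier proof of sharpness that we know is due to Nakajima and Sun
\cite{NS}, who build on work of Talagrand \cite{Tal-cubes,Tal-self}. They prove lower tail
estimates for the \emph{fraction} of an exponentially large set that survives one more constraint.
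From these they deduce concentration of the logarithm of the number of solutions, suitably
truncated, and then the sharp threshold. Their results cover much more general constraints and
disorder than ours.

From this second line of work we keep the idea of treating large sets by a one-constraint estimate
and small sets by the first moment. The simplification is that we do not follow the number of
solutions. We need to know only that a large set keeps \emph{at least one} point when a constraint
is added, and this takes a few lines.

\subsection{Concentration and shattering theorems}
We add half cubes one at a time and bound the variance of the time at which their intersection
becomes empty. The method is due to Aldous. He showed in \cite{Ald91} that the time needed to cover
a finite set by i.i.d.\ random subsets is concentrated if the part covered last would, on its own,
be covered comparatively quickly. The martingale identity in Section~\ref{sec:var}, the separate
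treatment of rare large increments, and the passage to continuous time in Section~\ref{sec:main}
all appear in \cite[Section 1.1]{Ald16}. We prove what we use. The variance of the analogous time
for random $k$-SAT was recently bounded by OpenAI \cite{OpenAI}, and our formula \eqref{eq:D} has a
counterpart in Gamarnik's exposition \cite[Lemma 3.4]{Gam} of the $k$-SAT argument.

Apart from textbook probability, we rely on two classical results. We write
$[N]=\{1,\dots,N\}$ and denote coordinates by superscripts, so that $y^S=(y^j)_{j\in S}$.

\begin{thmx}[Sauer \cite{Sauer}, Shelah \cite{Shelah}]\label{thm:SS}
If $A\subset\Sigma_N$ and $|A|>\sum_{j<d}\binom Nj$, then $A$ shatters some $S\subset[N]$ with
$|S|=d$; that is, $\{y^S:y\in A\}=\{-1,1\}^S$.
\end{thmx}

\begin{thmx}[Hoeffding \cite{Hoeffding}]\label{thm:H}
If $Z_1,\dots,Z_N$ are independent with values in $[-1,1]$, then for all $u>0$,
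\[
  \P\Big(\sum_{j=1}^N (Z_j-\E Z_j)\le-u\Big)\le e^{-u^2/(2N)}\,.
\]
\end{thmx}

\section{Proof Outline}
This section states three lemmas and a variance bound. The theorem is deduced from them in
Section~\ref{sec:main}, and the remaining proofs are in Sections~\ref{sec:lemmas}
and~\ref{sec:var}. Throughout, $N$ is large in terms of $\kappa$. The letters $c,C$ denote positive
constants that depend only on $\kappa$ and may change from one use to the next.

\subsection{The lifetime of a set}
Let $Y,Y_1,Y_2,\dots$ be independent and uniform on $\Sigma_N$. For $A\subset\Sigma_N$, put
$A_0:=A$ and
\begin{equation}
  A_m:=A\cap H(Y_1)\cap\dots\cap H(Y_m)\,,\qquad \tau(A):=\min\{m\ge0:A_m=\varnothing\}\,.
\end{equation}
We call $\tau(A)$ the lifetime of $A$, and abbreviate $\tau:=\tau(\Sigma_N)$. The mean lifetime is
\begin{equation}\label{eq:t}
  t(A):=\E\,\tau(A)=\sum_{m\ge0}\P(A_m\ne\varnothing)\,.
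\end{equation}

\begin{lemma}\label{lem:small}
For every nonempty $A\subset\Sigma_N$, we have $\E[\tau(A)^2]<\infty$ and $t(A)\le C\log(2|A|)$.
\end{lemma}
\begin{proof}
The probability $\P(y\in H(Y))$ does not depend on $y$. By the central limit theorem it tends to a
limit smaller than $1$, so it is at most $e^{-c}$. A union bound gives
$\P(\tau(A)>m)\le\min\{1,|A|e^{-cm}\}$. Hence the second moment is finite, and summing over $m$
gives $t(A)\le\lceil c^{-1}\log|A|\rceil+(1-e^{-c})^{-1}$.
\end{proof}

\subsection{Two survival estimates}
Set
\begin{equation}
  d:=\big\lceil 3\sqrt{N\log N}\,\big\rceil\,.
\end{equation}
The first estimate says that a single half cube rarely removes all of a large set. The second is a
crude lower bound on the location of the threshold.

\begin{lemma}\label{lem:large}
If $A\subset\Sigma_N$ and $|A|>N^d$, then $\P(A\cap H(Y)=\varnothing)\le N^{-2}$.
\end{lemma}

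\begin{lemma}\label{lem:mean}
$\E\tau\ge cN/\log N$.
\end{lemma}

\subsection{The variance of the lifetime}
By Lemma~\ref{lem:large}, an extra half cube is unlikely to empty $A_m$ while $|A_m|>N^d$. Once
$|A_m|\le N^d$, Lemma~\ref{lem:small} says that only $O(d\log N)$ steps remain on average. So one
half cube typically shortens the mean lifetime by $O(d\log N)$ at most, while on average it
shortens it by exactly $1$. Section~\ref{sec:var} turns this observation into the following bound.

\begin{proposition}\label{prop:var}
$\Var\tau\le C\,d\log N\cdot\E\tau$.
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Let $Y_1,Y_2,\dots$ arrive at the successive points of an independent Poisson process of rate one,
and let $T$ be the arrival time of $Y_\tau$. By time $\lambda$, each $x\in\Sigma_N$ has appeared
with probability
\[
  \phi(\lambda):=1-\exp(-2^{-N}\lambda)\,,
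\]
independently for different $x$. Therefore
\begin{equation}\label{eq:poisson}
  \P_{\phi(\lambda)}\Big(\bigcap_{x:\omega_x=1}H(x)=\varnothing\Big)=\P(T\le\lambda)\,.
\end{equation}
Given $\tau$, the variable $T$ is a sum of $\tau\ge1$ independent exponentials of mean one. Thus
\eqref{eq:poisson} increases strictly and continuously from $0$ to $1$, so $p_N(\theta)$ is well
defined. Moreover, $\E T=\E\tau$ and $\Var T=\Var\tau+\E\tau$. Proposition~\ref{prop:var} and
Lemma~\ref{lem:mean} now give
\begin{equation}
  \eta:=\frac{(\Var T)^{1/2}}{\epsilon^{1/2}\,\E T}
  \le C\Big(\frac{d\log N}{\epsilon\,\E\tau}\Big)^{1/2}
  \le\frac{C(\log N)^{5/4}}{\epsilon^{1/2}N^{1/4}}\,.
\end{equation}
Since $\epsilon\ge N^{-1/2}(\log N)^3$, we have $\eta\le C(\log N)^{-1/4}\le1/2$.

By Chebyshev's inequality, $\P(|T-\E T|\ge\eta\,\E T)\le\epsilon$. In view of \eqref{eq:poisson},
this implies $p_N(\epsilon)\ge\phi((1-\eta)\E T)$ and $p_N(1-\epsilon)\le\phi((1+\eta)\E T)$. As
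$\phi$ is concave and $\phi(0)=0$,
\[
  \frac{p_N(1-\epsilon)}{p_N(\epsilon)}
  \le\frac{\phi((1+\eta)\E T)}{\phi((1-\eta)\E T)}
  \le\frac{1+\eta}{1-\eta}\le1+4\eta\,.
\]
This proves \eqref{eq:main}. If $\epsilon\ge(\log\log N)^{-1/10}$ and $N$ is large, then
\eqref{eq:main} applies and its right side is at most $1+N^{-1/5}$, which proves \eqref{eq:xu}.
\qed

\section{Proofs of Lemmas \ref{lem:large} and \ref{lem:mean}}\label{sec:lemmas}
Both proofs exhibit a point that is correlated with the given random vectors. We may assume
$\kappa\le\sqrt{\log N}$, so that $d-2\sqrt{N\log N}\ge\kappa\sqrt N$. Theorem~\ref{thm:H} with
$u=2\sqrt{N\log N}$ then shows that, for independent $\{-1,1\}$-valued variables $Z_1,\dots,Z_N$,
\begin{equation}\label{eq:hoeffding}
  \sum_{j=1}^N\E Z_j\ge d\quad\implies\quad
  \P\Big(\sum_{j=1}^N Z_j<\kappa\sqrt N\Big)\le N^{-2}\,.
\end{equation}
The first proof uses the link between shattering and sums of random signs, familiar from Banach
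space theory (see e.g.\ \cite{Elton}). The second uses the classical majority rule (see e.g.\
\cite{Ven,KR}).

\begin{proof}[\bf Proof of Lemma \ref{lem:large}]
Since $|A|>N^d\ge\sum_{j<d}\binom Nj$, Theorem~\ref{thm:SS} provides a set $S$ of $d$ coordinates
shattered by $A$. Condition on $Y^S$, and choose $y\in A$ with $y^S=Y^S$, as a function of $Y^S$
alone. The signs $Z_j:=y^jY^j$ equal $1$ for $j\in S$, and are conditionally independent and
uniform for $j\notin S$. Their conditional means add up to $d$, so \eqref{eq:hoeffding} gives
$\P(y\notin H(Y))\le N^{-2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:mean}]
Let $M=2n+1$ be the largest odd integer not exceeding $N^2/(4d^2)$, so that
$cN/\log N\le M\le N$. Define $y\in\Sigma_N$ by $y^j:=\sgn(Y_1^j+\dots+Y_M^j)$. Fix $i\le M$. The
signs $Z_j:=y^jY_i^j$ are independent. Given the other $2n$ votes in coordinate $j$, the sign $Z_j$
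equals $1$ if these votes are tied, and is uniform otherwise. Hence
\[
  \E Z_j=4^{-n}\binom{2n}{n}\ge\frac1{2\sqrt n}\ge\frac1{2\sqrt M}\ge\frac dN\,,
\]
and \eqref{eq:hoeffding} gives $\P(y\notin H(Y_i))\le N^{-2}$. A union bound over $i$ shows that
$\P(\tau\le M)\le MN^{-2}\le1/2$. Thus $\E\tau\ge M/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:var}}\label{sec:var}
Fix a nonempty $A\subset\Sigma_N$. By \eqref{eq:t}, intersecting with $H(x)$ shortens the mean
lifetime of $A$ by
\begin{equation}\label{eq:D}
  D(A,x):=t(A)-t(A\cap H(x))
  =\sum_{m\ge0}\P\big(A_m\ne\varnothing,\ A_m\cap H(x)=\varnothing\big)\,.
\end{equation}
Clearly $0\le D(A,x)\le t(A)$. The pair $(A_m,A_m\cap H(Y))$ has the same law as $(A_m,A_{m+1})$,
so
\begin{equation}\label{eq:D1}
  \E\,D(A,Y)=\sum_{m\ge0}\P(\tau(A)=m+1)=1\,.
\end{equation}

To bound the second moment, split \eqref{eq:D} according to the size of $A_m$:
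\[
  D(A,x)\le\sum_{m\ge0}\P\big(0<|A_m|\le N^d\big)
  +\sum_{m\ge0}\P\big(|A_m|>N^d,\ A_m\cap H(x)=\varnothing\big)=:K+R(x)\,.
\]
Let $\sigma$ be the first $m$ with $|A_m|\le N^d$. The strong Markov property and
Lemma~\ref{lem:small} give
\[
  K=\E[\tau(A)-\sigma]=\E\,t(A_\sigma)\le Cd\log N\,.
\]
Since $Y$ is independent of $A_m$, Lemma~\ref{lem:large} gives
\[
  \E\,R(Y)\le N^{-2}\sum_{m\ge0}\P(|A_m|>N^d)\le N^{-2}\,t(A)\,.
\]
Now $D(A,x)^2\le K\,D(A,x)+t(A)R(x)$, and $t(A)\le CN$ by Lemma~\ref{lem:small}. Together with
\eqref{eq:D1}, this shows that for every nonempty $A$,
\begin{equation}\label{eq:D2}
  \E\big[D(A,Y)^2\big]\le K+N^{-2}\,t(A)^2\le Cd\log N\,.
\end{equation}

Finally, take $A=\Sigma_N$ and consider the martingale
\[
  \E[\tau\mid Y_1,\dots,Y_m]=\min\{m,\tau\}+t(A_m)\,,
\]
which converges to $\tau$ in $L^2$ because $\E[\tau^2]<\infty$. Its increment from time $m$ to time
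$m+1$ is $1-D(A_m,Y_{m+1})$ if $\tau>m$, and $0$ otherwise. On $\{\tau>m\}$, the second moment of
this increment given $Y_1,\dots,Y_m$ is at most $Cd\log N$, by \eqref{eq:D1} and \eqref{eq:D2}.
Martingale increments are orthogonal, so
\[
  \Var\tau=\sum_{m\ge0}\E\Big[\mathbf 1_{\{\tau>m\}}\big(1-D(A_m,Y_{m+1})\big)^2\Big]
  \le Cd\log N\sum_{m\ge0}\P(\tau>m)=Cd\log N\cdot\E\tau\,,
\]
as claimed.\qed

\small
\begin{thebibliography}{99}

\bibitem{Ald91} D.~J. Aldous. Threshold limits for cover times.
\emph{J. Theoret. Probab.}, 4:197--211, 1991.

\bibitem{Ald16} D.~J. Aldous. Weak concentration for first passage percolation times on graphs and
general increasing set-valued processes. arXiv:1604.06418, 2016.

\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron.
In \emph{Proc. 51st ACM Symposium on Theory of Computing}, pages 816--827, 2019.

\bibitem{Elton} J.~Elton. Sign-embeddings of $l_1^n$.
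\emph{Trans. Amer. Math. Soc.}, 279:113--124, 1983.

\bibitem{Gam} D.~Gamarnik. The satisfiability conjecture for random $k$-SAT formulas.
Human-friendly exposition of the recent OpenAI resolution. arXiv:2611.10139, 2026.

\bibitem{Hatami} H.~Hatami. A structure theorem for Boolean functions with small total influences.
\emph{Ann. of Math.}, 176:509--533, 2012.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Huang} B.~Huang. Capacity threshold for the Ising perceptron. arXiv:2404.18902, 2024.

\bibitem{KR} J.~H. Kim and J.~R. Roche. Covering cubes by random half cubes, with applications to
binary neural networks. \emph{J. Comput. System Sci.}, 56:223--252, 1998.

\bibitem{KM} W.~Krauth and M.~M\'ezard. Storage capacity of memory networks with binary couplings.
\emph{J. Physique}, 50:3057--3066, 1989.

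\bibitem{NS} S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron
models. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2023.

\bibitem{OpenAI} OpenAI. Variance of the random $k$-SAT hitting time.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Sauer} N.~Sauer. On the density of families of sets.
\emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{Shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in
infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.

\bibitem{Shmalo} Y.~Shmalo. The storage capacity of the Ising perceptron: verification of the
outstanding numerical conditions. arXiv:2607.11010, 2026.

\bibitem{Tal-cubes} M.~Talagrand. Intersecting random half cubes.
\emph{Random Structures Algorithms}, 15:436--449, 1999.

\bibitem{Tal-self} M.~Talagrand. Self-averaging and the space of interactions in neural networks.
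\emph{Random Structures Algorithms}, 14:199--213, 1999.

\bibitem{Ven} S.~S. Venkatesh. On learning binary weights for majority functions.
In \emph{Proc. 4th Workshop on Computational Learning Theory}, 1991.

\bibitem{Xu} C.~Xu. Sharp threshold for the Ising perceptron model.
\emph{Ann. Probab.}, 49(5):2399--2415, 2021. The bound \eqref{eq:xu} is Theorem 1.1 of the arXiv
version of May 2019.

\end{thebibliography}
\end{document}
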